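# The Price of Gradient Aggregation in Constrained OCO with Periodic Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online convex optimization (OCO) with periodic updates, a decision is held for several time slots, and the gradients reported in those slots are often averaged before the next update. We determine what this averaging costs for smooth, strongly convex losses with bounded gradients. Suppose there are $I$ periods of $\tau$ slots, $S$ prescribed slots per period are reported, and the per-slot constrained minimizers have path length at most $P\in[1,I]$. For $S=1$, the minimax dynamic regret over all slots is $\Theta(\tau P)$. We prove that for $S\ge2$, among algorithms that see only the averaged loss, it is
$$\Theta\big(\tau P^{3/4}I^{1/4}+(\tau-S)\sqrt{PI}\big)$$
in the worst case over feasible sets and dimensions. Averaging several reports can therefore be polynomially worse than discarding all but one. The lower bound allows randomization and unlimited computation. For fixed $\tau$, its first term persists up to a logarithmic factor under adaptively chosen random linear combinations, provided they stay bounded away from isolating one slot. The matching algorithm uses one averaged gradient and two projections per period and does not know $P$.

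**Index Terms:** Online convex optimization, periodic updates, gradient aggregation, dynamic regret, minimax lower bound.

## I. Introduction

Many communication and computing systems measure their environment more often than they can reconfigure themselves. A precoder or a resource allocation stays in force for a whole period, while several reports on the changing loss arrive. Wang, Dong, Liang, and Boudreau [1] modeled this as constrained OCO with periodic updates. Their algorithm, Periodic Queueing and Gradient Aggregation (PQGA), averages the gradients reported in a period and takes one or more descent steps on the average.

The dynamic regret of such an algorithm is bounded in terms of the drift of an optimizer. For equal periods and drift $O(T^\nu)$ over $T$ slots, [1] gives the rate $O(T^{(1+\nu)/2})$. With enough descent steps and small gradients at the optimizers, it gives $O(T^\nu)$. The introduction of [1] describes $\nu$ through the optimizers of the individual slots. The theorems use the optimizers of the *averaged* losses, and they count regret only on the reported slots.

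The per-slot drift is a property of the environment alone, so it is a natural scale on which to compare ways of collecting feedback. One might expect the two notions of drift to be interchangeable. Under constraints they are not. Two losses can press their minimizers against nearby parts of the boundary with large gradients that cancel in the average. We ask whether an algorithm can recover from this, by using more computation, a longer memory, or better weights.

Our contributions are as follows. Throughout, the losses are smooth and strongly convex with bounded gradients. For this summary, the period length is fixed and the per-slot path length is $T^\nu$, with $0\le\nu<1$.

- We prove that every algorithm that sees only the average of two or more reports per period has worst-case dynamic regret $\Omega(T^{(1+3\nu)/4})$, in a dimension that grows with $T$. If, in addition, a prescribed slot of each period is unreported, the regret over all slots is $\Omega(T^{(1+\nu)/2})$ already in dimension three. Both bounds apply to PQGA with any number of descent steps. A single report per period gives $O(T^\nu)$.

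- We show that reweighting does not remove the loss. The algorithm may request several linear combinations of the slot losses, chosen adaptively and at random. If their span stays bounded away from isolating one slot, the worst-case regret is still $\Omega(T^{(1+3\nu)/4}/\log^{1/4}T)$.

- We give an algorithm that matches both bounds of the first item up to constants, without knowing $\nu$ or $T$. It projects onto the feasible set, so it never violates the constraints. With full reports, the best dimension-free rate that we can derive from earlier results is $\tilde O(T^{(1+2\nu)/3})$.

- We show that the loss also occurs on products of scaled simplices, but not on products of Euclidean balls when the gradients are Lipschitz. On every feasible set, it disappears if one projects before averaging.

*Organization:* Section II reviews related work, and Section III gives the model. Section IV proves the lower bounds. Section V presents the algorithm and the minimax rates. Section VI treats budget and power constraints, and Section VII concludes.

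*Notations:* $\|\cdot\|$ is the Euclidean norm, $\mathcal P_{\mathcal X}$ is the projection onto $\mathcal X$, and $\tilde O$ hides logarithmic factors. For a vector $\zeta$ with nonzero entries, $\chi(\zeta)$ is the product of their signs.

## II. Related Work

Table I compares our result with the closest bounds.

**Table I.** Dynamic regret for a fixed period length, full reports, and path length $T^\nu$.

| Reference | Feedback per decision | Path length of | Regret |
|---|---|---|---|
| [3] | one loss (period length 1) | per-slot minimizers | $O(T^\nu)$ |
| [1] | average | minimizers of the averages | $O(T^{\frac{1+\nu}2})$, or $O(T^\nu)$ with small gradients |
| [7], run on the averages | average | per-slot minimizers | $\tilde O(T^{\frac{1+2\nu}3})$ |
| This paper | average | per-slot minimizers | $\Theta(T^{\frac{1+3\nu}4})$ |

### A. Dynamic Regret

Path-length bounds originate with Zinkevich [2]. For smooth, strongly convex losses, regret linear in the path length of the minimizers was proved in [3] and refined in [4], [5]. In these works, the learner observes the same functions whose minimizers define the path length.

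Against arbitrary comparators of path length $P\ge1$, the optimal rate for strongly convex losses over $I$ rounds is $\tilde\Theta(I^{1/3}P^{2/3})$. See Baby and Wang [6], and [7] for a dimension-free upper bound. Together with Lemma 3 below, this gives the third row of Table I. We improve on it by using the fact that our comparator nearly minimizes each observed loss.

### B. Convex Function Chasing

Revealing the coordinates of a hidden cube vertex one at a time is the lower-bound method of Friedman and Linial [8]. Our task is to make that vertex part of the exact minimizer in *every* slot, while hiding it from the averages. Sellke [9] gives dimension-dependent competitive ratios, which we use in Remark 1.

Argue, Gupta, and Guruganesh [10] obtain dimension-free ratios for well-conditioned functions. Their costs are measured from the unconstrained minimum, whereas regret is measured from the constrained one. Our distance potential and one of our two update steps follow their analysis of the move-towards-minimizer rule of [11]. The other step is of Polyak type [12].

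### C. Minimizers of Sums and Parity Arguments

The location of the unconstrained minimizer of a sum of strongly convex functions is studied in [13]. Our use of parities to make two distributions nearly indistinguishable follows the idea of XOR lemmas for statistical distance [14]. We know of no earlier regret lower bound that is caused by aggregation.

## III. Constrained OCO with Aggregated Feedback

### A. Problem Formulation

We use the model of [1]. The slots $0,\dots,T-1$ are divided into consecutive periods $\mathcal T_0,\dots,\mathcal T_{I-1}$. Period $i$ starts at slot $t_i$ and has $T_i\le T_{\max}$ slots. One decision $x_i$ is used throughout it, chosen from a compact convex set $\mathcal X_0\subset\mathbb R^n$. A vector $g$ of convex functions gives the long-term constraints, and $\mathcal X=\{x\in\mathcal X_0:g(x)\preceq0\}$ is nonempty. Slot $t$ has loss $f_t$.

**Assumption 1.** There are constants $0<\varrho\le L$, $D$, and $R$ such that, for all $t$ and all $x,y\in\mathcal X_0$,
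$$\varrho\|y-x\|^2\le f_t(y)-f_t(x)-\nabla f_t(x)^T(y-x)\le L\|y-x\|^2,$$
$\|\nabla f_t(x)\|\le D$, and $\|x-y\|\le R$. We write $q=\varrho/L$.

A set $\mathcal S_i\subseteq\mathcal T_i$ of $S_i\ge1$ slots is reported. These sets are fixed in advance. Let $U_i=T_i-S_i$ and $U=\sum_iU_i$ count the unreported slots. The aggregated loss is
$$F_i=\frac1{S_i}\sum_{t\in\mathcal S_i}f_t .$$

An *aggregating algorithm* knows $\mathcal X_0$, $g$, the schedule, and the constants. After period $i$, it receives the entire function $F_i$ and no other feedback. It may be randomized, and its computation is unrestricted. PQGA is an aggregating algorithm for every choice of its parameters.

### B. Performance Metrics

Let $u_t=\arg\min_{\mathcal X}f_t$ and $x_i^\circ=\arg\min_{\mathcal X}F_i$. With $u_T=u_{T-1}$, the per-slot path length is
$$\Pi=\sum_{t<T}\|u_{t+1}-u_t\|.$$
The dynamic regret of [1] and its counterpart over all slots are
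$$\mathrm{RE}_{\rm d}=\sum_iT_i\big(F_i(x_i)-F_i(x_i^\circ)\big),\qquad
\mathrm{RE}_{\rm a}=\sum_i\Big(\sum_{t\in\mathcal T_i}f_t(x_i)-\min_{x\in\mathcal X}\sum_{t\in\mathcal T_i}f_t(x)\Big).$$
They coincide when every slot is reported. Both benchmarks change only once per period. The definitions of $\mathrm{RE}_{\rm a}$ and $\Pi$ do not depend on which slots are reported. The constraint violation is $\mathrm{VO}=\sum_iT_ig(x_i)$.

For a budget $P\in(0,I]$ on $\Pi$, we write $\omega=P/I$. In the lower bounds, the algorithm may know $P$.

## IV. Regret Lower Bounds for Gradient Aggregation

We first use short-term constraints only, so that $\mathcal X=\mathcal X_0$. Section IV-C transfers the bounds to a long-term constraint. All random losses below are drawn in advance, independently of the algorithm. Hence each bound also holds for some deterministic loss sequence, which may depend on the algorithm.

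### A. Description of the Hard Instances

Fix integers $m\ge1$ and $p\ge2$, and reals $a\in(0,1]$ and $r>0$ with
$$4pr^2\le a^2.\tag{1}$$
Put $\theta=r/\sqrt m$ and $b=(2r^2/a)\sqrt{p/m}$. Define the scaled parity polytope
$$\mathcal K=\operatorname{conv}\big\{(\theta\chi(\sigma),\,b\sigma):\sigma\in\{\pm1\}^p\big\}\subset\mathbb R\times\mathbb R^p .$$
For $p=2$, it is a thin tetrahedron. Averaging the vertices of one parity shows that $(\pm\theta,0)\in\mathcal K$.

The feasible set is $\mathcal X=\mathcal K^m$. We call its factors *lanes* and write $x=(z_l,s_l)_{l\le m}$. On $\mathcal X$,
$$\|z\|\le r,\qquad\|s\|\le2pr^2/a,\tag{2}$$
so $\mathcal X$ lies in the unit ball by (1).

Let $\mathcal J=[-1,-a]\cup[a,1]$. Slot $t$ is specified by vectors $\zeta_{t,1},\dots,\zeta_{t,m}\in\mathcal J^p$, a *tested lane* $k$, and a number $\mu_t\in\{0,1\}$. The *sign* of lane $l$ is $\varepsilon_l=\chi(\zeta_{t,l})$. The loss is
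$$f_t(x)=\tfrac12\|x\|^2-\mu_t\varepsilon_kz_k-\frac1{\sqrt{mp}}\sum_{l=1}^m\zeta_{t,l}^Ts_l.\tag{3}$$
On the whole unit ball, Assumption 1 holds with $\varrho=L=\frac12$, $D=3$, and $R=2$.

**Lemma 1.** The minimizer of (3) over $\mathcal X$ has lanes $(\theta\varepsilon_l,\,b\operatorname{sign}\zeta_{t,l})$. Moreover, let $x\in\mathcal X$, and let $\bar x$ be obtained by replacing lane $k$ of $x$ with $(\theta\varepsilon_k,0)$. Then
$$f_t(x)-f_t(\bar x)\ge\mu_t(\theta-\varepsilon_kz_k)-3p\theta^2/a.\tag{4}$$

*Proof:* The loss separates over lanes. It suffices to check that, in each lane, the derivative from the stated vertex toward any other vertex is nonnegative. Such a move changes $z_l$ by $0$ or $-2\theta\varepsilon_l$, which contributes at least $-2\theta^2$. It also flips at least one coordinate of $s_l$. By (1), $b\le a/(2\sqrt{mp})$, so each flip contributes at least
$$2b\Big(\frac a{\sqrt{mp}}-b\Big)\ge\frac{ab}{\sqrt{mp}}=2\theta^2.$$
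This proves the first claim.

For (4), the replacement increases the quadratic term by at most $\theta^2/2$. It increases the last term of (3) by at most $pb/\sqrt{mp}=2p\theta^2/a$. ∎

Thus the vectors $\zeta_{t,l}$ force a displacement of length $r$ in $z$. As long as their parities are kept, changing them moves the minimizer by only $O(pr^2/a)$.

We will use the following *block scheme*. Divide the periods into consecutive blocks of $m$, the last possibly shorter. For each block, draw fresh independent uniform signs $\varepsilon_1,\dots,\varepsilon_m$. Throughout the $k$-th period of the block, test lane $k$ with $\mu_t=1$. The $z$-part of $u_t$ then moves only between blocks, by at most $2rI/m$ in total.

### B. Regret Bounds

#### 1) Plain Averaging

**Theorem 1.** Suppose $S_i\ge2$ for all $i$, and let $0<P\le I$.

(a) For every integer $1\le m\le\omega^{-1/2}$, there are a polytope in $\mathbb R^{3m}$ and random losses of the form (3), with $\Pi\le P$, on which every aggregating algorithm has
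$$\min\{\mathbb E\,\mathrm{RE}_{\rm d},\ \mathbb E\,\mathrm{RE}_{\rm a}\}\ge T\omega\sqrt m/48 .$$
For $m=\lfloor\omega^{-1/2}\rfloor$, this is at least $T\omega^{3/4}/70$.

(b) There are a tetrahedron in $\mathbb R^3$ and random losses of the form (3), with $\Pi\le P$, on which every aggregating algorithm has
$$\mathbb E\,\mathrm{RE}_{\rm a}\ge U\sqrt\omega/48-T\omega/1152 .$$

*Proof:* Take $p=2$ and $a=\frac12$. In period $i$, let $j=\lfloor S_i/2\rfloor$. Set $c_t=1$ up to and including the $j$-th reported slot, and $c_t=-j/(S_i-j)$ afterwards. Then $\frac12\le|c_t|\le1$ and $\sum_{t\in\mathcal S_i}c_t=0$. Given lane signs $\varepsilon_l$, put
$$\zeta_{t,l}=c_t\,(1,\varepsilon_l).$$
This vector has parity $\varepsilon_l$ for either sign of $c_t$. The last term of (3) cancels in $F_i$.

The $s$-part of $u_t$ changes at most once inside each period and once at its end. By (2), it moves at most $32r^2I$ in total. In both parts we will have $\theta\le r\le\sqrt\omega/24$. Hence (1) holds, this movement is at most $P/18$, and the error term in (4) is $12\theta^2\le\theta/2$.

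(a) Take $r=\omega m/24$ and use the block scheme. Then $\Pi\le P/18+P/12\le P$. In the $k$-th period of a block,
$$F_i(x)=\tfrac12\|x\|^2-\varepsilon_kz_k .$$
No earlier feedback depends on this block's $\varepsilon_k$. The decision $x_i$ therefore satisfies $\mathbb E[\varepsilon_kz_k]=0$. The point $\bar x$ of Lemma 1 is feasible and is the same for all slots of the period. By (4), the period contributes at least $T_i\theta/2$ to each expected regret. Finally, $\theta=\omega\sqrt m/24$ and $\lfloor\omega^{-1/2}\rfloor\ge\omega^{-1/2}/2$.

(b) Take $m=1$ and $r=\theta=\sqrt\omega/24$. Draw one uniform sign for the entire horizon, so that $\Pi\le P/18$. Set $\mu_t=0$ on reported slots and $\mu_t=1$ on the others. Then $F_i(x)=\frac12\|x\|^2$ for every $i$, and all decisions are independent of the sign.

Compare again with $\bar x$. By (4), each unreported slot contributes at least $\theta/2$ in expectation. The reported slots of period $i$ together contribute $S_i(F_i(x_i)-F_i(\bar x))\ge-S_i\theta^2/2$. Summing proves the claim. ∎

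In part (b), the minimizers of the averages never move, and the averaged gradients vanish there. The corresponding variation measures of [1] are both zero.

#### 2) Adaptive and Random Weights

The cancellation above relies on knowing the weights. We now let the algorithm choose them.

Let every period have $\tau\ge2$ slots. Before period $i$, the algorithm picks a real matrix $W_i$ with one column per slot, using its past feedback and private randomness. After the period, it receives the function $\sum_t(W_i)_{jt}f_t$ for each row $j$.

For $\eta\in(0,1]$, call a matrix $W$ *$\eta$-mixing* if, for every column index $t$, there is a vector $h$ with
$$Wh=0,\qquad h_t=1,\qquad\sum_{t'\ne t}|h_{t'}|\le1/\eta.\tag{5}$$
A matrix is $\eta$-mixing for some $\eta>0$ exactly when its row space contains no coordinate vector. A single row is $\eta$-mixing if its second largest entry is at least $\eta$ times its largest, in magnitude. This covers exponential forgetting with factor $\eta$ and uniform averages over any two or more slots. The matrix of all $\tau-1$ averages of adjacent slots is $\frac1{\tau-1}$-mixing.

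The next lemma gives one pair of distributions that no such matrix can distinguish well.

**Lemma 2.** Let $a=\eta/8$. Let $Z\in\mathbb R^{\tau\times p}$ have independent rows, each uniform on $\mathcal J^p$ conditioned on having parity $\varepsilon$. For every $\eta$-mixing $W$, the laws of $WZ$ under $\varepsilon=1$ and $\varepsilon=-1$ are within total variation distance $2^{\tau-1}e^{-ap/2}$.

*Proof:* Let $\xi$ be uniform on $\mathcal J^\tau$. For a nonempty set $A$ of slots, let $\chi_A(\xi)=\prod_{t\in A}\operatorname{sign}\xi_t$. Define the signed measure
$$\lambda_A(B)=\mathbb E\big[\chi_A(\xi)\,\mathbf 1\{W\xi\in B\}\big].$$
We first show that its total variation norm is at most $1-a/2$.

Fix $t\in A$ and take $h$ from (5). Let $E$ be the set of $\xi$ such that $\xi_t\in[a,2a]$ and, for each $t'\ne t$, the number $\xi_{t'}-3ah_{t'}$ lies in the same interval of $\mathcal J$ as $\xi_{t'}$. By independence and a union bound,
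$$\Pr(E)\ge\frac a{2(1-a)}\Big(1-\frac{3a}{\eta(1-a)}\Big)\ge\frac a4 .$$
The translation $\xi\mapsto\xi-3ah$ maps $E$ onto a disjoint subset of $\mathcal J^\tau$. It preserves both the measure and $W\xi$, and it reverses $\chi_A$. The contributions of these two sets to $\lambda_A$ therefore cancel. The remaining mass is at most $1-a/2$.

Let $Z^1,\dots,Z^p$ be the columns of $Z$. Relative to the uniform law on $\mathcal J^{\tau\times p}$, the density of $Z$ is
$$\prod_t\Big(1+\varepsilon\prod_{c=1}^p\operatorname{sign}Z_{tc}\Big)=\sum_A\varepsilon^{|A|}\prod_{c=1}^p\chi_A(Z^c),$$
where $\chi_\emptyset=1$. Under the uniform law the columns are independent, and $W$ acts on each separately. Hence the two laws of $WZ$ differ by $2\sum_{|A|\text{ odd}}\lambda_A^{\otimes p}$. Half the norm of this measure is at most $2^{\tau-1}(1-a/2)^p$. ∎

**Theorem 2.** Let $T_i=\tau\ge2$ for all $i$, and let $0<P\le I$. Put
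$$p=\big\lceil16\big(\tau+\ln(1/\omega)\big)/\eta\big\rceil,\qquad\Lambda=8\tau p/\eta,$$
and suppose $\Lambda\omega\le1$. There are a polytope and random losses of the form (3), with $\Pi\le P$, on which every algorithm that uses only $\eta$-mixing matrices has
$$\mathbb E\,\mathrm{RE}_{\rm a}\ge\frac{T\omega^{3/4}}{70\,\Lambda^{1/4}} .$$

*Proof:* Take $a=\eta/8$, so that $\Lambda=\tau p/a$. Let $m=\lfloor(\Lambda\omega)^{-1/2}\rfloor$ and $r=\omega m/12$. Then
$$\theta\le r\le\frac1{12}\sqrt{\frac\omega\Lambda}\le\frac1{12\Lambda}\le\frac a{12p}.$$
Thus (1) holds, and the error term in (4) is at most $\theta/4$.

Use the block scheme. Given the signs, draw all $\zeta_{t,l}$ independently and uniformly from $\mathcal J^p$, conditioned on parity $\varepsilon_l$. By (2), the $s$-part of $u_t$ moves at most $4pr^2/a$ per slot. Hence
$$\Pi\le I\big(4\Lambda r^2+2r/m\big)\le P/36+P/6\le P.$$

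Consider the $k$-th period of a block. Condition on the algorithm's random seed and on all randomness of the instance outside lane $k$ of this block. In each earlier period $i'$ of the block, the past determines $W_{i'}$. The feedback is then determined by $W_{i'}Z$, where $Z$ is a fresh matrix whose rows are the vectors $\zeta_{t,k}$ of that period.

By Lemma 2, its conditional laws under the two values of $\varepsilon_k$ are within distance
$$2^{\tau-1}e^{-\tau}\omega\le\omega/2\le1/(2m).$$
Couple these observations one period at a time. The two histories then agree with probability at least $\frac12$. Since $|z_k|\le\theta$, the decision in the $k$-th period satisfies $\mathbb E[\varepsilon_kz_k]\le\theta/2$.

By (4), the expected regret is at least $T\theta/4=T\omega\sqrt m/48$. The claim follows from $m\ge(\Lambda\omega)^{-1/2}/2$. ∎

### C. Extension to Long-Term Constraints

**Corollary 1.** The bounds of Theorems 1 and 2 also hold, with each regret $\mathrm{RE}$ replaced by $\mathrm{RE}+3\,\mathrm{VO}$, on instances with one more dimension. In these instances, $\mathcal X_0$ is the product of the unit ball and $[0,1]$. There is a single long-term constraint, which is $\sqrt2$-Lipschitz, is bounded by $1$, and has Slater margin $1$. Assumption 1 holds with $\varrho=L=\frac12$, $D=5$, and $R=3$.

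*Proof:* Put
$$g(x,y)=\operatorname{dist}(x,\mathcal K^m)-y,\qquad\tilde f_t(x,y)=f_t(x)+\tfrac12y^2+3y.$$
Then $g(0,1)=-1$, and the other constants are immediate. Since $f_t$ is $3$-Lipschitz on the unit ball,
$$\tilde f_t(x,y)+3g(x,y)\ge f_t(\mathcal P_{\mathcal K^m}x).$$
It follows that all constrained minimizers and minimum values are unchanged, with $y=0$. It also follows that $\mathrm{RE}+3\,\mathrm{VO}$ is at least the regret of the projected decisions. Those decisions form an admissible algorithm for the original instance. ∎

These instances satisfy Assumptions 1–4 of [1] with absolute constants. Allowing $O(1)$ violation thus lowers our bounds by only $O(1)$.

## V. The Gap-Scaled Gradient Aggregation (GSGA) Algorithm

### A. GSGA Algorithm Description

The minimizer of an average can be at distance of order $\sqrt\omega$ from the per-slot minimizers, so moving all the way to it can be costly. GSGA takes two cautious steps. The first has length quadratic in the length of a projected gradient step, and it keeps the decision in the right neighborhood. The second has length proportional to an estimated optimality gap, and it learns within that neighborhood.

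**Algorithm 1 (GSGA).** Start from any $x_0\in\mathcal X$. After period $i$:

1. Compute $d_i=\nabla F_i(x_i)$ and $\hat x_i=\mathcal P_{\mathcal X}(x_i-d_i/(2L))$.
2. Set $e_i=\|\hat x_i-x_i\|$ and $\Delta_i=d_i^T(x_i-\hat x_i)-Le_i^2$.
3. Set $x_i'=x_i+(\varrho e_i/D)(\hat x_i-x_i)$.
4. Set $x_i''=\mathcal P_{\mathcal X}\big(x_i-\Delta_id_i/(D\|d_i\|)\big)$, or $x_i''=x_i$ if $d_i=0$.
5. Output $x_{i+1}=(x_i'+x_i'')/2$.

Since $e_i\le D/(2L)$, the point $x_i'$ lies between $x_i$ and $\hat x_i$. All decisions therefore belong to $\mathcal X$. Unlike PQGA, this algorithm needs projections onto $\mathcal X$.

### B. Regret Bounds of GSGA

Put $t_I=T$, and define
$$v_i=u_{t_i},\qquad\pi_i=\sum_{t\in\mathcal T_i}\|u_{t+1}-u_t\|,\qquad\phi_i=\|x_i-v_i\|.$$
Then $\sum_i\pi_i=\Pi$, and any two of $u_{t_i},\dots,u_{t_{i+1}}$ are within distance $\pi_i$.

**Lemma 3.** For every $i$, $\ \varrho\|v_i-x_i^\circ\|^2\le F_i(v_i)-F_i(x_i^\circ)\le D\pi_i$.

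*Proof:* The first inequality follows from strong convexity and the optimality of $x_i^\circ$. For the second, average $f_t(v_i)\le f_t(u_t)+D\pi_i\le f_t(x_i^\circ)+D\pi_i$ over $t\in\mathcal S_i$. ∎

The next lemma collects standard properties of the gradient mapping (cf. [15]).

**Lemma 4.** Let $F$ satisfy Assumption 1, with minimum $F^*$ over $\mathcal X$. For $x\in\mathcal X$, compute $\hat x$ and $\Delta$ as in steps 1 and 2. Then, for all $v\in\mathcal X$,
$$q\big(F(x)-F^*\big)\le\Delta\le F(x)-F^*,\tag{6}$$
$$\|\hat x-v\|^2\le(1-q)\|x-v\|^2+\big(F(v)-F^*\big)/L.\tag{7}$$

*Proof:* The point $\hat x$ minimizes $M(y)=\nabla F(x)^T(y-x)+L\|y-x\|^2$ over $\mathcal X$, with value $-\Delta$. Smoothness gives $F^*\le F(\hat x)\le F(x)-\Delta$. If $x^*$ minimizes $F$ over $\mathcal X$, then
$$-\Delta\le M\big(x+q(x^*-x)\big)=q\big[\nabla F(x)^T(x^*-x)+\varrho\|x^*-x\|^2\big]\le q\big(F^*-F(x)\big).$$
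This proves (6). Strong convexity of $M$, and then of $F$, gives
$$L\|\hat x-v\|^2\le M(v)+\Delta\le F(v)-F(x)+(L-\varrho)\|x-v\|^2+\Delta .$$
Now apply (6). ∎

Call period $i$ *active* if $\Delta_i>4D\pi_i$. The two steps decrease the same potential in different ways.

**Lemma 5.** For every $i$,
$$\phi_{i+1}\le\phi_i+8\pi_i-\frac{\varrho q^2}{32D}\phi_i^2-\frac{\Delta_i^2}{8D\|d_i\|\phi_i},\tag{8}$$
where the last term is present only if $i$ is active.

*Proof:* We drop the index $i$. Let $\rho=\sqrt{D\pi/L}$ and $\gamma=\phi-\|\hat x-v\|$. By Lemma 3 and (7), $\|\hat x-v\|\le(1-q/2)\phi+\rho$. Together with the triangle inequality, this gives
$$q\phi/2-\rho\le\gamma\le e\le2\phi+\rho .$$
If $q\phi\ge4\rho$, then $e\ge\gamma\ge q\phi/4$. Otherwise, $e\le9\rho/q$, $\gamma\ge-\rho$, and $q^2\phi^2/16\le\rho^2$. In both cases,
$$e\gamma\ge q^2\phi^2/16-10\rho^2/q .$$
Since $\varrho\rho^2/(qD)=\pi$, convexity of the norm yields
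$$\|x'-v\|\le\phi-\frac{\varrho e\gamma}D\le\phi-\frac{\varrho q^2}{16D}\phi^2+10\pi.\tag{9}$$

If the period is not active, then $\|x''-v\|\le\phi+\Delta/D\le\phi+4\pi$. If it is active, Lemma 3 and (6) give
$$d^T(x-v)\ge F(x)-F(v)\ge\Delta-D\pi\ge3\Delta/4>0 .$$
In particular, $d\ne0$ and $\phi>0$. Since projection is nonexpansive and $\|d\|\le D$,
$$\|x''-v\|^2\le\phi^2-\frac{3\Delta^2}{2D\|d\|}+\frac{\Delta^2}{D^2}\le\phi^2-\frac{\Delta^2}{2D\|d\|}.$$
Hence $\|x''-v\|\le\phi-\Delta^2/(4D\|d\|\phi)$.

Average the applicable bound on $\|x''-v\|$ with (9), and add $\|v_{i+1}-v_i\|\le\pi$. ∎

**Theorem 3.** Let $V=R+8\Pi$ and $\Gamma=\sum_i\|d_i\|^2\le D^2I$. Under Assumption 1, for every schedule, GSGA has $\mathrm{VO}\preceq0$ and
$$\mathrm{RE}_{\rm d}\le T_{\max}\Big[\frac{4D\Pi}q+\frac7{q^{3/2}}(DV)^{3/4}\Big(\frac\Gamma\varrho\Big)^{1/4}\Big],\tag{10}$$
$$\mathrm{RE}_{\rm a}\le\mathrm{RE}_{\rm d}+T_{\max}D\Pi+\frac{6D}q\Big(\frac{DV}\varrho\sum_iU_i^2\Big)^{1/2}.\tag{11}$$

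*Proof:* Summing (8) and using $\phi_0\le R$, we get
$$\sum_i\phi_i^2\le\frac{32DV}{\varrho q^2},\qquad\sum_{i\text{ active}}\frac{\Delta_i^2}{\|d_i\|\phi_i}\le8DV.\tag{12}$$
Two applications of the Cauchy–Schwarz inequality give
$$\sum_{i\text{ active}}\Delta_i\le(8DV)^{1/2}\,\Gamma^{1/4}\Big(\sum_i\phi_i^2\Big)^{1/4}\le\frac7{\sqrt q}(DV)^{3/4}\Big(\frac\Gamma\varrho\Big)^{1/4}.$$
The other periods contribute at most $4D\Pi$ to $\sum_i\Delta_i$. Now (10) follows from (6).

For (11), bound the benchmark from below by $\sum_tf_t(u_t)$. The reported slots of period $i$ then contribute at most
$$S_i\big(F_i(x_i)-F_i(v_i)+D\pi_i\big)\le T_i\big(F_i(x_i)-F_i(x_i^\circ)\big)+S_iD\pi_i.$$
The unreported slots contribute at most $U_iD(\phi_i+\pi_i)$. Sum over $i$, and bound $\sum_iU_i\phi_i$ by Cauchy–Schwarz and (12). ∎

### C. Discussion on the Minimax Rates

For comparison, we record what is possible without aggregation. The upper bound below is the contraction argument of [3], applied to periods. By Lemma 3 and the gradient bound, any decisions in $\mathcal X$ satisfy
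$$\max\{\mathrm{RE}_{\rm d},\mathrm{RE}_{\rm a}\}\le T_{\max}D\sum_i(\phi_i+\pi_i).\tag{13}$$

**Proposition 1.** Under Assumption 1, the rule
$$x_{i+1}=\frac1{S_i}\sum_{t\in\mathcal S_i}\mathcal P_{\mathcal X}\Big(x_i-\frac{\nabla f_t(x_i)}{2L}\Big),\qquad x_0\in\mathcal X,$$
has both regrets at most $T_{\max}D(2R+5\Pi)/q$. Conversely, for $0<P\le I$, no online algorithm can guarantee either expected regret below $T\omega/4$ on all instances with $\Pi\le P$.

*Proof:* Apply (7) with $F=f_t$ and $v=u_t$. Each projected point is within $(1-q/2)(\phi_i+\pi_i)$ of $u_t$, so $\phi_{i+1}\le(1-q/2)\phi_i+2\pi_i$. Thus $\sum_i\phi_i\le2(R+2\Pi)/q$, and (13) applies.

For the converse, take $\mathcal X_0=\mathcal X=[-\omega/2,\omega/2]$. In period $i$, use $f_t(x)=x^2/2-\varepsilon_ix$ with a fresh uniform sign $\varepsilon_i$. Then $\Pi\le P$. The algorithm's expected loss is nonnegative, while the minimum is at most $-\omega/4$ per slot. ∎

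When every $S_i=1$, this rule is itself an aggregating algorithm.

**Corollary 2.** Fix constants $0<\varrho\le\frac12\le L$, $D\ge3$, and $R\ge2$. Let $T_i=\tau$, $S_i=S$, and $1\le P\le I$. Consider aggregating algorithms with decisions in $\mathcal X$, on instances of any dimension that satisfy Assumption 1 and $\Pi\le P$. Their minimax expected regrets are those in Table II. The implied constants depend only on $\varrho,L,D,R$.

**Table II.** Minimax regrets of aggregating algorithms.

| Reports per period | $\mathrm{RE}_{\rm d}$ | $\mathrm{RE}_{\rm a}$ |
|---|---|---|
| $S=1$ | $\Theta(\tau P)$ | $\Theta(\tau P)$ |
| $2\le S\le\tau$ | $\Theta(\tau P^{3/4}I^{1/4})$ | $\Theta\big(\tau P^{3/4}I^{1/4}+(\tau-S)\sqrt{PI}\big)$ |

*Proof:* The first row is Proposition 1. In the second row, the upper bounds follow from Theorem 3, and the lower bound on $\mathrm{RE}_{\rm d}$ is Theorem 1(a). The worst-case $\mathrm{RE}_{\rm a}$ is at least the mean of the bounds in Theorem 1(a) and (b). That mean is at least $(T\omega^{3/4}+U\sqrt\omega)/150$. ∎

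For fixed $\tau\ge3$ and $P=T^\nu$ with $0\le\nu<1$, the regret over all slots is therefore not monotone in the number of reports. It has order $T^\nu$ for one report, $T^{(1+\nu)/2}$ for $2\le S<\tau$, and $T^{(1+3\nu)/4}$ for full reports.

**Remark 1 (dimension).** The growing dimension in Theorem 1(a) is necessary. In convex function chasing, a player sees a nonnegative convex function $h_i$ on $\mathbb R^n$, picks $y_{i+1}$, and pays $h_i(y_{i+1})+\|y_{i+1}-y_i\|$. Sellke [9, Theorem 1.1] gives an online rule whose total cost on $I\ge2$ requests is $O(\min\{n,\sqrt{n\log I}\})$ times the offline optimum.

Run this rule from $y_0\in\mathcal X$ on
$$h_i(y)=\min_{x\in\mathcal X}\big\{(F_i(x)-F_i(x_i^\circ))/D+\|x-y\|\big\},$$
and play $x_i=\mathcal P_{\mathcal X}y_i$. By Lemma 3, following $v_i$ costs at most $R+2\Pi$. Also,
$$F_i(x_i)-F_i(x_i^\circ)\le Dh_i(y_i)\le D\big(h_i(y_{i+1})+\|y_{i+1}-y_i\|\big).$$
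Thus, in the setting of Corollary 2 with $S\ge2$ and dimension at most $n$, where $n\ge3$, the minimax $\mathrm{RE}_{\rm d}$ is $\tau P\min\{\sqrt n,(I/P)^{1/4}\}$ up to a factor $O(\sqrt{\log I})$.

**Remark 2 (small gradients).** The faster rate in [1] assumes a bound on $\Pi_\nabla=\sum_iT_i^2\|\nabla F_i(x_i^\circ)\|^2$. If the gradients are $2L$-Lipschitz, then Lemma 3 and (12) give
$$\Gamma\le2\Pi_\nabla+8L^2\sum_i\|x_i-x_i^\circ\|^2=O(\Pi_\nabla+1+\Pi).$$
For $\Pi\le P$ and $P\ge1$, GSGA therefore has $\mathrm{RE}_{\rm d}=O\big(T_{\max}(P+P^{3/4}\Pi_\nabla^{1/4})\big)$.

This is tight for fixed $\tau$ and $S\ge2$. Use Theorem 1(a) on the first $N\ge P$ periods. Afterwards, use the loss $\frac12\|x-u\|^2$, where $u$ is the last minimizer. Then $\Pi_\nabla=O(N)$, and the regret is $\Omega(P^{3/4}N^{1/4})$.

## VI. Application to Budget and Power Constraints

We now examine two kinds of feasible sets that are common in resource allocation.

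### A. Budget Constraints

Suppose each of $m$ service providers divides a budget among several resources. The feasible set is then a product of regular simplices. The following result shows that the lower bound does not depend on the thinness of $\mathcal K$.

**Proposition 2.** Under the hypotheses of Theorem 1(a), there is a random instance on a product of $m$ equally scaled simplices on which every aggregating algorithm has $\mathbb E\,\mathrm{RE}_{\rm d}\ge T\omega\sqrt m/96$. The instance satisfies $\Pi\le P$ and Assumption 1 with the same constants.

*Proof:* Keep $r$, $\theta$, $c_t$, and the block scheme from the proof of Theorem 1(a). Let $N=\lfloor1/(32r^2)\rfloor\ge1/(64r^2)$. Each lane is now
$$\{(z,s)\in\mathbb R_+\times\mathbb R_+^{2N}:z+\mathbf 1^Ts=\theta\}.$$
Let $w$ have $N$ entries $+1$ and $N$ entries $-1$. When lane $k$ is tested, use
$$f_t(x)=\tfrac12\|x\|^2-\varepsilon_kz_k-\theta\sum_lz_l-4\theta c_t\sum_{l:\,\varepsilon_l=-1}w^Ts_l .$$
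Its gradient has norm at most $1+2r+4r\sqrt{2N}\le3$.

A lane of sign $+1$ is minimized at $(\theta,0)$. A lane of sign $-1$ is minimized by spreading the budget evenly over the $N$ coordinates where $c_tw$ is positive. Indeed, the partial derivatives in those coordinates equal $\theta/N-4\theta|c_t|\le-\theta$, and all others are at least $-\theta$.

A sign change of $c_t$ moves $u_t$ by at most $r\sqrt{2/N}\le16r^2$. A change of block moves it by at most $2r$. Thus $\Pi\le P$, as before.

The last term cancels in $F_i$, so $x_i$ is independent of the tested sign. Replace lane $k$ of $x_i$ by $(\theta,0)$ if $\varepsilon_k=1$, and by any point with $z=0$ otherwise. The term $-\varepsilon_kz_k$ decreases by $\theta/2$ in expectation. The remaining terms of $F_i$ increase by at most $\theta^2\le\theta/4$. Hence $\mathbb E\,\mathrm{RE}_{\rm d}\ge T\theta/4$. ∎

Here a provider of sign $-1$ has cheap resources in every slot, but none of them looks cheap on average.

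### B. Power Constraints

A total power constraint defines a ball, as in the precoding example of [1]. Per-antenna constraints alone define a product of balls. On these sets, aggregation does not change the order of the regret.

**Proposition 3.** Suppose Assumption 1 holds, the gradients are $2L$-Lipschitz, and $\mathcal X$ is a product of Euclidean balls of positive radii. Then $\|x_i^\circ-v_i\|\le4\pi_i/q$. The aggregating rule $x_{i+1}=x_i^\circ$, started in $\mathcal X$, has both regrets at most $T_{\max}D(R+6\Pi/q)$.

*Proof:* Let $y=-S_i^{-1}\sum_{t\in\mathcal S_i}\nabla f_t(u_t)$. We first find $\bar u\in\mathcal X$, within $2\pi_i$ of every $u_t$ with $t\in\mathcal T_i$, whose normal cone contains $y$.

Consider one ball, with center $0$ and radius $\rho$. Optimality gives $-\nabla f_t(u_t)=\lambda_tu_t$, where $\lambda_t\ge0$ and $\lambda_t=0$ unless $\|u_t\|=\rho$. If $y=0$, take $\bar u=v_i$. Otherwise, put
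$$w=\frac{\sum_{t\in\mathcal S_i}\lambda_tu_t}{\sum_{t\in\mathcal S_i}\lambda_t},\qquad\bar u=\frac{\rho w}{\|w\|}.$$
The point $w$ is within $\pi_i$ of each $u_t$, and some $u_t$ is on the boundary. Hence $\|\bar u-w\|=\rho-\|w\|\le\pi_i$, as required.

For a product, apply this construction in each factor. By Minkowski's inequality, the squares of the factorwise path lengths sum to at most $\pi_i^2$. The same distance bound follows.

Lipschitz continuity now gives $\|\nabla F_i(\bar u)+y\|\le4L\pi_i$. By strong convexity, the optimality of $x_i^\circ$, and the normal-cone property,
$$2\varrho\|\bar u-x_i^\circ\|^2\le\nabla F_i(\bar u)^T(\bar u-x_i^\circ)\le\big(\nabla F_i(\bar u)+y\big)^T(\bar u-x_i^\circ).$$
Thus $\|\bar u-x_i^\circ\|\le2\pi_i/q$, which proves the first claim. It follows that $\phi_{i+1}\le5\pi_i/q$, and (13) completes the proof. ∎

## VII. Conclusions

For smooth, strongly convex losses with bounded gradients, we determined the dimension-free minimax dynamic regret under gradient aggregation, in terms of the drift of the per-slot minimizers. The rates are exact up to constants when all periods have the same length and the same number of prescribed reports. The loss comes from missing information, so extra descent steps cannot remove it. Projecting before averaging does remove it.

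Two questions remain open. We do not know whether random weights can actually gain the factor $\log^{1/4}T$ left by Theorem 2. We also lack a characterization of the feasible sets on which aggregation costs only a constant factor.
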